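# Global convergence of the Douglas–Rachford algorithm for bilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projections onto crosses and hyperbolas are used to solve systems of bilinear equations by the Douglas–Rachford algorithm in its divide-and-concur form. We prove that this method converges globally. Take any linearly independent system of bilinear equations in $N$ unknown vectors of a Hilbert space, with any right-hand side, and start from any $N$ linearly independent vectors. Then the relaxed Douglas–Rachford algorithm converges linearly to a solution. The relaxation parameter may be any sufficiently small constant. It may also be chosen by an explicit backtracking rule, which eventually takes only unrelaxed steps. A single linear relation among the starting vectors can prevent convergence to a solution. The proof rests on an indefinite Gram determinant that increases along the iteration.

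## 1 Introduction

Fix an integer $N\ge2$. In all that follows,

$$\boxed{X\text{ is a real Hilbert space with }N\le\dim X\le\infty.}$$

We study systems

$$\sum_{i\in V_e}\sum_{j\in V_e'}\alpha^e_{ij}\langle x_i,x_j\rangle=\gamma_e\qquad(e=1,\dots,k)\tag{1}$$

in the unknowns $x_1,\dots,x_N\in X$, each of which occurs in some equation. The unknowns are partitioned into *groups*, and $V_e,V_e'$ index two different groups. The left-hand sides are assumed to be linearly independent, while $\gamma\in\mathbb R^k$ is arbitrary. Some instances are:

- the single equation $\langle x,y\rangle=\gamma$, which defines the *cross* if $\gamma=0$ and a *hyperbola* otherwise;
- the equations $\langle x_i,x_j\rangle=\gamma_{ij}$ on the edges of a simple graph, which include matrix factorization and matrix completion;
- any independent family of linear measurements of a product of two matrices.

Elser [11, 12] approaches such problems through projections. In the *divide-and-concur* formulation [13], a variant of Pierra's product space [21], each equation receives private copies of its unknowns. Let $C$ be the set on which every equation is satisfied by its own copies, and let $B$ be the subspace on which all copies of each unknown agree. A point of $B\cap C$ is sought by iterating

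$$\boxed{a_n\in P_C(z_n),\qquad z_{n+1}=z_n+\beta_n\big(P_B(2a_n-z_n)-a_n\big),\qquad 0<\beta_n\le1.}\tag{2}$$

This is the relaxed Douglas–Rachford algorithm, which Elser calls RRR. The value $\beta_n=1$ gives the classical step. Motivated in part by [12], Bauschke, Krishan Lal, and Wang completely determined the projections onto the cross [2] and onto hyperbolas [3]. Does the algorithm built from these projections actually solve the system?

The results known to us do not answer this question.

- Hesse and Luke [14] and Phan [20] prove linear convergence near a regular intersection point. Krishan Lal [16] studies the limit $\beta\to0$ and excludes recurrence near the solution set, leaving the global dynamics aside.
- Global results concern special pairs of sets. These include a sphere and a line (Benoist [4], settling a conjecture from [7]), a half-space and a compact set [1], and a hyperplane and the graph of a suitable function [8].
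- Li and Pong [17] replace one constraint by a squared distance. This changes the algorithm, and the limits are only guaranteed to be stationary points.

There are real obstacles. The set $C$ is unbounded and nonconvex, and $P_C$ is discontinuous. For general sets, (2) is not a descent method, and even its small-step limit can have limit cycles [12, Section 1].

Our starting point is the formula of [2]. When $x\ne\pm y$, the projection of $(x,y)$ onto the cross is
$$\frac1{1-\lambda^2}(x-\lambda y,\;y-\lambda x)\quad\text{for some }|\lambda|<1.$$
This transformation has determinant $1/(1-\lambda^2)\ge1$, so it never shrinks the area spanned by the pair. It turns out that the property survives in (2) if volume is measured with the indefinite form given by the reflection in $B$.

This leads to the following result. *For every system (1) and every linearly independent starting tuple, the iteration (2) converges linearly to a solution, provided that $\beta_n$ is a small enough constant or is chosen by backtracking on this volume. In the second case $\beta_n=1$ for all large $n$.* We do not assume that the iterates are bounded or that the start is near a solution.

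Section 2 recalls two facts. Section 3 develops the volume and the other estimates, and Section 4 combines them in Theorem 4.3.

**Notation.** Let $D$ be the total number of copies. The iteration runs in $X^D$, on which real $D\times D$ matrices act in the usual way. Each copy inherits the group of its unknown, and this divides such matrices into blocks. Averaging the copies of each unknown is an orthogonal projection matrix $P$ of rank $N$. After rescaling the equations, there are symmetric matrices $A_e$ such that
$$h(z):=\big(\tfrac12\langle z,A_ez\rangle\big)_{e=1}^k,\qquad C=\{z\mid h(z)=\gamma\},\qquad B=\{z\mid Pz=z\},\qquad S:=B\cap C.$$
We use only the following properties.

- **(A1)** $\|A_e\|=1$, and $A_eA_f=0$ for $e\ne f$.
- **(A2)** $P$ is block diagonal. Each $A_e$ has exactly two nonzero blocks, both off the diagonal.
- **(A3)** $PA_1P,\dots,PA_kP$ are linearly independent.

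Put $Q:=\mathrm{Id}-P$ and $\Sigma:=P-Q$. Write $P=UU^T$, where the $N$ columns of $U$ are orthonormal and each is supported in one group. A point $z\in B$ is *independent* if its components span a space of dimension $N$.

For $\lambda\in\mathbb R^k$, set
$$|\lambda|:=\max_e|\lambda_e|,\qquad\Lambda=\Lambda(\lambda):=\sum_e\lambda_eA_e,\qquad s=s(\lambda):=\|U^T\Lambda U\|_F .$$
Here $\|\cdot\|_F$ is the Frobenius norm; unmarked matrix norms are spectral. By (A1), $\|\Lambda\|=|\lambda|$. By (A3), there is $\kappa>0$ such that
$$\kappa|\lambda|\le s(\lambda)\le\sqrt N|\lambda|.\tag{3}$$
Since $\langle\lambda,h(y)-h(y')\rangle=\frac12\langle y-y',\Lambda(y+y')\rangle$, we also have
$$\|h(y)-h(y')\|_1\le\tfrac12\|y-y'\|\,\|y+y'\|.\tag{4}$$

## 2 Known results

For crosses and hyperbolas, the first fact follows from [2, 3]. For a general quadric in finite dimensions, see [19]. We include the short proof.

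**Fact 2.1 (projection onto $C$).** Let $z\in X^D$. Then $P_C(z)\neq\varnothing$. A point $a\in C$ belongs to $P_C(z)$ if and only if $z=a+\Lambda(\lambda)a$ for some $\lambda$ with $|\lambda|\le1$.

*Proof.* We first find one such pair $(a,\lambda)$. The ranges of the $A_e$ are mutually orthogonal, so it suffices to treat one equation, with matrix $A$. By (A1) and (A2), both $1$ and $-1$ are eigenvalues of $A$.

For $|t|<1$, put $a_t=(\mathrm{Id}+tA)^{-1}z$ and $g(t)=\langle a_t,Aa_t\rangle-2\gamma$. A zero of $g$ gives a pair. If there is none, we may assume $g>0$, after replacing $(A,\gamma)$ by $(-A,-\gamma)$ if necessary. Then $z\perp\ker(\mathrm{Id}+A)$, since otherwise $g(t)\to-\infty$ as $t\uparrow1$. Thus $a_t$ has a limit $a_1\perp\ker(\mathrm{Id}+A)$, and $g$ has a limit $g(1)\ge0$. Adding to $a_1$ a vector of this kernel with squared norm $g(1)$ gives a pair with $\lambda=1$.

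If $a,c\in C$, then $\langle a,\Lambda a\rangle=\langle c,\Lambda c\rangle$, and so
$$2\langle a-c,\Lambda a\rangle=\langle a-c,\Lambda(a-c)\rangle.\tag{5}$$
For any pair $(a,\lambda)$ as in the statement and any $c\in C$, it follows that
$$\|z-c\|^2-\|z-a\|^2=\langle a-c,(\mathrm{Id}+\Lambda)(a-c)\rangle\ge0.$$
Equality holds exactly when $(\mathrm{Id}+\Lambda)c=z$. ∎

**Fact 2.2 (semialgebraic sets; see [6, 10]).**

1. Sets defined by first-order formulas in real polynomial inequalities are semialgebraic.
2. If $\Omega\subseteq\mathbb R\times\mathbb R^d$ is semialgebraic and its fibre over $t$ is nonempty for all large $t$, then some semialgebraic $f$ satisfies $(t,f(t))\in\Omega$ for all large $t$.
3. For large $t$, a real semialgebraic function has a convergent expansion $\sum_{j\le j_0}c_jt^{j/m}$, with $m$ a positive integer, and this expansion may be differentiated termwise.

We also use Cauchy's interlacing theorem, the monotonicity of the matrix square root, and elementary singular value inequalities; see [5].

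## 3 Auxiliary results

Consider one step $z\mapsto z_+$ of (2), with parameter $\beta\in(0,1]$, nearest point $a$, and a multiplier $\lambda$ from Fact 2.1. We write
$$\boxed{w:=z-a=\Lambda a,\qquad p:=Pz,\qquad q:=Qz,\qquad v:=Pw+Qa.}$$
Then
$$z_+=z-\beta v,\qquad 2v=z-\Sigma(\mathrm{Id}-\Lambda)a,\tag{6}$$
$$p_+=p-\beta Pw,\qquad q_+=q-\beta Qa=(1-\beta)q+\beta Qw.\tag{7}$$
Along an orbit, these symbols carry the index $n$.

The last inequality of the next lemma is of the kind used in the local theory [14].

**Lemma 3.1.** For every $c\in S$, we have $\|a-c\|\le2\|z-c\|$. Moreover,
$$\|a\|^2+\|w\|^2\le\|z\|^2+4\|\gamma\|_1,\tag{8}$$
$$\|z_+\|^2\le\|z\|^2-4\beta\langle\lambda,\gamma\rangle,\tag{9}$$
$$\|z_+-c\|^2\le(1+4\beta|\lambda|)\|z-c\|^2-\beta\|v\|^2.\tag{10}$$

*Proof.* The first claim holds because $\|z-a\|\le\|z-c\|$. Next, $\langle a,w\rangle=2\langle\lambda,\gamma\rangle$, which gives (8).

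Since $z-v=Pa+Qw$, every $b\in B$ satisfies $\langle z-b,v\rangle=\|v\|^2+\langle a-b,w\rangle$. Hence
$$\|z_+-b\|^2=\|z-b\|^2-\beta(2-\beta)\|v\|^2-2\beta\langle a-b,w\rangle.$$
Taking $b=0$ gives (9). Taking $b=c$ and using (5) gives (10). ∎

We need two properties of the solution set. The first is based on the Powers–Størmer argument [22].

**Lemma 3.2 (error bounds).** The set $S$ is nonempty and contains points of every sufficiently large norm. There is a constant $K_1$ with the following property. If $b\in B$ and $G$ is the Gram matrix of the $N$-tuple $U^Tb$, then

1. $d_S(b)\le K_1\|h(b)-\gamma\|_1^{1/2}$;
2. $d_S(b)\le K_1\sigma^{-1/2}\|h(b)-\gamma\|_1$ whenever $G\succeq\sigma\,\mathrm{Id}$ with $\sigma>0$.

*Proof.* We have $h_e(b)=\frac12\operatorname{tr}(U^TA_eU\,G)$. The matrices $U^TA_eU$ are linearly independent by (A3) and traceless by (A2).

Choose a symmetric $\Delta$, depending linearly on $\gamma-h(b)$, such that $\frac12\operatorname{tr}(U^TA_eU\,\Delta)=\gamma_e-h_e(b)$ for all $e$. Put $G'=G+\Delta+\|\Delta\|\mathrm{Id}\succeq G$. Since $\dim X\ge N$, polar decomposition gives an orthonormal $N$-tuple $u$ with $U^Tb=G^{1/2}u$. Then $b':=UG'^{1/2}u$ lies in $S$. Replacing $G'$ by $G'+t\,\mathrm{Id}$ with $t\ge0$ gives points of $S$ of every larger norm.

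The matrix $E:=G'^{1/2}-G^{1/2}$ is positive semidefinite, and $\|b'-b\|=\|E\|_F$. From $G'-G=E^2+G^{1/2}E+EG^{1/2}$ we get
$$\|E\|_F^2\le\operatorname{tr}(G'-G).$$
If $G\succeq\sigma\,\mathrm{Id}$, we also get
$$2\sqrt\sigma\,\|E\|_F^2\le\operatorname{tr}\big(E(G'-G)\big)\le\|E\|_F\|G'-G\|_F.$$
Both bounds follow, because $\|G'-G\|_F$ is at most a constant times $\|h(b)-\gamma\|_1$. ∎

The second property says that, far from the origin, the normals of $S$ are almost perpendicular to the radial direction. Its proof is a standard curve-selection argument.

**Lemma 3.3 (normals at infinity).** There are $K_2$ and $\theta\in(0,1]$ such that
$$|\langle\xi,\gamma\rangle|\le K_2(1+\|c\|)^{1-\theta}\,\|P\Lambda(\xi)c\|\qquad(c\in S,\ \xi\in\mathbb R^k).$$

*Proof.* The components of $c$ span at most $N$ dimensions, so we may assume $X=\mathbb R^N$. Note that $2\langle\xi,\gamma\rangle=\langle c,P\Lambda(\xi)c\rangle$. By Cauchy–Schwarz, only large values of $\|c\|$ need attention.

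For large $t$, let $\Omega_t$ be the nonempty set of pairs $(c,y)$ such that $c\in S$, $\|c\|=t$, $\|y\|\le1$, and $y=P\Lambda(\xi)c$ for some $\xi$. Put $\varphi(t)=\sup_{\Omega_t}\langle c,y\rangle$. It suffices to show that $\varphi(t)=O(t^{1-\theta})$.

By Fact 2.2, there is a semialgebraic curve $(c(t),y(t))\in\Omega_t$ with $\langle c(t),y(t)\rangle\ge\varphi(t)-1$. Since $\|c(t)\|=t$, the expansion of $c(t)$ contains no exponent above $1$. Its linear term cancels in $c(t)-tc'(t)$, so
$$c(t)-tc'(t)=O(t^{1-\theta})\quad\text{for some }\theta\in(0,1].$$
Now $c'(t)\in B$, and differentiating $h(c(t))=\gamma$ gives $\langle c'(t),y(t)\rangle=0$. Therefore
$$\varphi(t)-1\le\langle c(t)-tc'(t),y(t)\rangle=O(t^{1-\theta}).\qquad∎$$

We now introduce the volume. From here on,
$$\boxed{z_0\in B\text{ is a fixed independent point.}}$$
Let $u_1,\dots,u_N$ be an orthonormal basis of the span of its components. For $z=(z^1,\dots,z^D)\in X^D$, let $[z]$ be the $D\times N$ matrix with entries $\langle z^i,u_j\rangle$. Thus $[Mz]=M[z]$ for every matrix $M$.

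**Definition 3.4.** Put
$$W(z):=[z]^T\Sigma[z]=[Pz]^T[Pz]-[Qz]^T[Qz].$$
A step from a point $z$ with $W(z)\succ0$ is *admissible* if
$$W(z_+)\succ0\qquad\text{and}\qquad\ln\det W(z_+)\ge\ln\det W(z)+\tfrac14\beta\,s(\lambda)^2.\tag{11}$$
A finite or infinite orbit starting at $z_0$ is admissible if all its steps are.

Note that $W(z_0)\succ0$, and that $W(z)\preceq\|z\|^2\mathrm{Id}$ for every $z$.

If $|\lambda|<1$, then the reflection of $z$ in $C$ is $2a-z=Hz$, where
$$H:=(\mathrm{Id}-\Lambda)(\mathrm{Id}+\Lambda)^{-1}\succ0.$$
By the law of inertia, $H^{1/2}\Sigma H^{1/2}$ has $N$ positive eigenvalues $\mu_i$ and $D-N$ negative eigenvalues $-\nu_j$. The next lemma is the key use of bilinearity.

**Lemma 3.5.** Let $|\lambda|<1$.

1. We have $\sum_i\mu_i\ge N+2s^2$.
2. If $|\lambda|\le\frac25$, then $\sum_i\ln\frac{1+\mu_i}2\ge\frac18s^2$.

*Proof.* Put
$$\Gamma=U^T\Lambda U,\qquad M=U^T(\mathrm{Id}-\Lambda^2)U,\qquad\hat\Gamma=M^{-1/2}\Gamma M^{-1/2}.$$
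Then $(1-|\lambda|^2)\mathrm{Id}\preceq M\preceq\mathrm{Id}$. By (A1) and (A2), $\Lambda^2=\sum_e\lambda_e^2A_e^2$ is block diagonal, and hence so is $M$. The diagonal blocks of $\Gamma$ vanish. Consequently
$$\operatorname{tr}\hat\Gamma=\operatorname{tr}(M^{-1}\Gamma)=0.\tag{12}$$

The matrix $O=(\mathrm{Id}-\Lambda^2)^{1/2}UM^{-1/2}$ has orthonormal columns, and $H^{1/2}O=(\mathrm{Id}-\Lambda)UM^{-1/2}$. Since $\Sigma=2UU^T-\mathrm{Id}$,
$$U^T(\mathrm{Id}-\Lambda)\Sigma(\mathrm{Id}-\Lambda)U=2(\mathrm{Id}-\Gamma)^2-U^T(\mathrm{Id}-\Lambda)^2U=M-2\Gamma+2\Gamma^2.$$
Thus
$$O^TH^{1/2}\Sigma H^{1/2}O=\mathrm{Id}-2\hat\Gamma+2\hat\Gamma M\hat\Gamma.\tag{13}$$
By interlacing, the $\mu_i$ dominate the eigenvalues of (13) term by term. The trace of (13) is $N+2\operatorname{tr}(M^{-1}\Gamma^2)\ge N+2s^2$, which proves the first claim.

Now let $|\lambda|\le\frac25$, and let $t_1,\dots,t_N$ be the eigenvalues of $\hat\Gamma$. Then $M\succeq\frac{21}{25}\mathrm{Id}$, $|t_i|\le\frac12$, and $\sum_it_i^2\ge s^2$. By (13),
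$$\prod_i\frac{1+\mu_i}2\ge\prod_i\Big(1-t_i+\tfrac{21}{25}t_i^2\Big).$$
For $|t|\le\frac12$ we have $e^{-t}\le1-t+\frac35t^2$ and $e^{-t}\le\frac{42}{25}$. Hence
$$1-t+\tfrac{21}{25}t^2\ \ge\ e^{-t}+\tfrac6{25}t^2\ \ge\ e^{-t}\big(1+\tfrac17t^2\big)\ \ge\ e^{-t+t^2/8}.$$
Multiplying over $i$ and using (12) proves the second claim. ∎

**Proposition 3.6 (the volume increases).** Suppose that $W(z)\succeq\sigma\,\mathrm{Id}$ with $\sigma>0$, and that $\|z\|^2+4\|\gamma\|_1\le R^2$. A step from $z$ is admissible in each of the following cases:

1. $|\lambda|\le\frac25$, with any $\beta\in(0,1]$;
2. $\beta\le\dfrac{\kappa^2\sigma^2}{40NR^4}$.

*Proof.* Write $W=W(z)$, and assume for the moment that $|\lambda|<1$. Diagonalize $H^{1/2}\Sigma H^{1/2}=O_1\operatorname{diag}(\mu,-\nu)O_1^T$ with $O_1$ orthogonal, and put $F=\operatorname{diag}(\mu,\nu)^{-1/2}O_1^TH^{1/2}$. Then
$$\Sigma=F^T\operatorname{diag}(\mathrm{Id},-\mathrm{Id})F,\qquad H=F^T\operatorname{diag}(\mu,\nu)F,\qquad F\Sigma H=\operatorname{diag}(\mu,-\nu)F.$$
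Let $Z_1$ consist of the first $N$ rows of $F[z]$, and $Z_2$ of the others. Then $W=Z_1^TZ_1-Z_2^TZ_2\succ0$. So $Z_1$ is invertible, $\Theta:=Z_2Z_1^{-1}$ has norm less than $1$, and
$$W=Z_1^T(\mathrm{Id}-\Theta^T\Theta)Z_1.\tag{14}$$

*Case 1.* By (6), $z_+=(1-\frac\beta2)z+\frac\beta2\Sigma Hz$. The step therefore replaces $Z_1,Z_2$ by $T_1Z_1,T_2Z_2$, where
$$T_1=\operatorname{diag}\big(1-\tfrac\beta2+\tfrac\beta2\mu_i\big),\qquad T_2=\operatorname{diag}\big(1-\tfrac\beta2-\tfrac\beta2\nu_j\big).$$
Both $H$ and $H^{-1}$ have norm at most $\frac73$, so all $\mu_i,\nu_j$ lie in $[\frac37,\frac73]$. Thus $\nu_j-\mu_i<2$. As $\beta\le1$, this gives $\|T_2\|\,\|T_1^{-1}\|\le1$.

The singular values of $T_2\Theta T_1^{-1}$ are then at most those of $\Theta$. By (14), $W(z_+)\succ0$ and $\det W(z_+)\ge(\det T_1)^2\det W$. Concavity of the logarithm and Lemma 3.5 give
$$2\ln\det T_1\ge2\beta\sum_i\ln\frac{1+\mu_i}2\ge\tfrac14\beta s^2.$$

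*Case 2.* Put $Y=[a]^T(\mathrm{Id}-\Lambda^2)[a]$. We claim that
$$\operatorname{tr}(W^{-1}Y)\ge N+2s^2.\tag{15}$$
If $|\lambda|<1$, then $Y=[z]^TH[z]\succeq Z_1^T\operatorname{diag}(\mu)Z_1$, while $W\preceq Z_1^TZ_1$. Hence $\operatorname{tr}(W^{-1}Y)\ge\sum_i\mu_i$, an instance of the trace principle of [15], and Lemma 3.5 gives (15). This argument uses only $z=(\mathrm{Id}+\Lambda)a$ and $W(z)\succ0$. So if $|\lambda|=1$, we may apply it to $t\lambda$ and $(\mathrm{Id}+t\Lambda)a$ and let $t\uparrow1$.

Put $\chi=R^2/\sigma\ge1$. By Case 1 we may assume $|\lambda|>\frac25$. Then (3) gives
$$\beta\le\frac{s^2}{6N\chi^2}\le\frac1{6\chi}.$$
By (6), $2[z]^T\Sigma[v]=W-Y$. Therefore $W(z_+)=W^{1/2}(\mathrm{Id}+\beta E)W^{1/2}$, where
$$E=W^{-1/2}\big(Y+\beta[v]^T\Sigma[v]\big)W^{-1/2}-\mathrm{Id}.$$
By (8), $\|a\|\le R$ and $\|v\|\le R$. So $\|E\|\le3\chi$, and (15) gives $\operatorname{tr}E\ge2s^2-\beta\chi$. In particular $\|\beta E\|\le\frac12$, and $W(z_+)\succ0$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$,
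$$\ln\det(\mathrm{Id}+\beta E)\ge2\beta s^2-\beta^2\chi-9N\beta^2\chi^2\ge\tfrac13\beta s^2.\qquad∎$$

An increasing volume does not by itself prevent escape to infinity. To exclude escape, we show that an orbit whose multipliers remain small for a long time must pass close to $S$.

For a finite orbit $z_0,\dots,z_T$, put
$$R^2:=1+4\|\gamma\|_1+\max_{n\le T}\|z_n\|^2,\qquad\ell_n:=\max\{|\lambda_n|,\ \|q_n\|/R\}\le1\quad(n<T).\tag{16}$$
By (7) and (8),
$$\|a_n\|\le R,\qquad\max\{\|w_n\|,\|q_n\|,\|q_{n+1}\|\}\le R\ell_n.\tag{17}$$
For an interval $I\subseteq\{0,\dots,T-1\}$, let
$$\tau(I):=\sum_{n\in I}\beta_n,\qquad L(I):=\sum_{n\in I}\beta_n\ell_n^2.$$
Call $I$ *quiet* if $\tau(I)L(I)\le\frac1{16}$.

**Lemma 3.7 (quiet intervals).** If $I$ is quiet and $\tau:=\tau(I)\ge3$, then some $n\in I$ satisfies
$$d_S(z_n)\le(8+5K_1)R/\tau.$$

*Proof.* Put $\delta=R/\tau$. The indices $n\in I$ with $\ell_n>1/\tau$ have total weight $\sum\beta_n\le\tau^2L(I)\le\tau/16$. Let $i$ and $j$ be the first and last indices of $I$ with $\ell_n\le1/\tau$. Then $I'=\{i,\dots,j-1\}$ satisfies
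$$\tau':=\tau(I')\ge\tfrac{15}{16}\tau-1\ge\tfrac12\tau.$$
Let $\mathbb E$ denote the average over $I'$ with weights $\beta_n/\tau'$. We have
$$\|q_i\|,\|q_j\|\le\delta,\qquad\mathbb E(R\ell)^2\le\delta^2,\qquad\tau'(\mathbb E\ell^2)^{1/2}\le\tfrac14.\tag{18}$$
Put $\bar a=\mathbb Ea$, $y_n=a_n-\bar a$, and $V=(\mathbb E\|y\|^2)^{1/2}$. By (7), $Q\bar a=(q_i-q_j)/\tau'$, so
$$\|Q\bar a\|\le4\delta/\tau\le2\delta.\tag{19}$$

*Step 1: $V\le5\delta$.* Let $b_n=\sum_{t=i}^n\beta_ty_t$. Then $b_{i-1}=b_{j-1}=0$ and $\|b_n\|\le\tau'V$. Summation by parts and (7) give $\mathbb E\langle y,p\rangle=\mathbb E\langle b,Pw\rangle$. Since $p=a+w-q$, it follows that
$$V^2-2\delta V\le\mathbb E\langle b,w\rangle-\mathbb E\langle Qb,w\rangle.\tag{20}$$

For the last term, (7) shows that $Qb_n=(1-\rho_n)q_i+\rho_nq_j-q_{n+1}$, where $\rho_n=\sum_{t=i}^n\beta_t/\tau'\in[0,1]$. Thus
$$|\mathbb E\langle Qb,w\rangle|\le\mathbb E\big((\delta+R\ell)R\ell\big)\le2\delta^2.$$

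For the other term we use that all $a_t$ lie in $C$. For fixed $\Lambda$, the number $\langle a_t,\Lambda a_t\rangle$ does not depend on $t$. Expanding it about $\bar a$ and subtracting its average gives
$$2\langle y_t,\Lambda\bar a\rangle=\mathbb E\langle y,\Lambda y\rangle-\langle y_t,\Lambda y_t\rangle.$$
With $\Lambda=\Lambda_n$, this yields $|\langle b_n,\Lambda_n\bar a\rangle|\le\ell_n\tau'V^2$. As $w_n=\Lambda_n\bar a+\Lambda_ny_n$, we obtain from (18) that
$$|\mathbb E\langle b,w\rangle|\le\tau'V^2\,\mathbb E\ell+\tau'V\,\mathbb E(\ell\|y\|)\le2\tau'(\mathbb E\ell^2)^{1/2}V^2\le\tfrac12V^2.$$
Now (20) reads $V^2\le4\delta V+4\delta^2$, and so $V\le5\delta$.

*Step 2: the average is close to $S$.* Since $h$ is quadratic, $\gamma=h(\bar a)+\mathbb Eh(y)$. By (4) and (19),
$$\|h(P\bar a)-\gamma\|_1\le R\|Q\bar a\|+\tfrac12V^2\le17\delta^2.$$
Lemma 3.2 gives $d_S(P\bar a)\le5K_1\delta$. Finally,
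$$\mathbb E\|z-P\bar a\|\le\mathbb E\|w\|+V+\|Q\bar a\|\le8\delta,$$
so some $n\in I'$ has the required property. ∎

## 4 Main result

In this section, $K$ denotes a positive constant that may change from line to line. It depends only on the system and on $z_0$. In particular, it does not depend on the length of the orbit, the parameters $\beta_n$, or the choice of nearest points.

We begin with boundedness.

**Proposition 4.1.** There are $R_*,\sigma_*,K_*>0$ such that every admissible orbit satisfies
$$\|z_n\|^2+4\|\gamma\|_1\le R_*^2,\qquad W(z_n)\succeq\sigma_*\mathrm{Id},\qquad\sum_n\beta_n|\lambda_n|^2\le K_*.$$

*Proof.* It suffices to consider finite orbits $z_0,\dots,z_T$, for which we use the notation (16). By (3) and (11),
$$\frac{\kappa^2}4\sum_{n<T}\beta_n|\lambda_n|^2\le2N\ln R-\ln\det W(z_0).\tag{21}$$
By (7), $\|q_{n+1}\|^2\le(1-\beta_n)\|q_n\|^2+\beta_n\|w_n\|^2$. Summing and using $q_0=0$ gives
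$$\sum_{n<T}\beta_n\|q_n\|^2\le\sum_{n<T}\beta_n\|w_n\|^2\le R^2\sum_{n<T}\beta_n|\lambda_n|^2.$$
Therefore
$$\sum_{n<T}\beta_n\ell_n^2\le K(1+\ln R).\tag{22}$$

To bound $R$, we may truncate the orbit so that $\|z_n\|$ is largest at $n=T$, and we may assume $T\ge1$. Divide $\{0,\dots,T-1\}$ into consecutive intervals $I_1,\dots,I_r$, ending each interval as soon as it ceases to be quiet or the indices run out. Then $I_m$ is not quiet for $m<r$, and every $I_m$ becomes quiet when its last index is removed. By Cauchy–Schwarz,
$$\sum_{n\in I_m}\beta_n\ell_n\le\tfrac14+1=\tfrac54.\tag{23}$$

Let $m<r$. There is $n_m\in I_m$ with $d_S(z_{n_m})\le KR/\tau(I_m)$. If $\tau(I_m)\ge4$, this follows from Lemma 3.7 applied to $I_m$ without its last index. If $\tau(I_m)<4$, it follows from $d_S(z_n)\le R+d_S(0)\le KR$. Since $I_m$ is not quiet, $1/\tau(I_m)<16L(I_m)$.

Choose $c_m\in S$ with $\|z_{n_m}-c_m\|\le2d_S(z_{n_m})$. Then
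$$\|z_{n_m}-c_m\|\le KR\,L(I_m),\qquad\|c_m\|\le KR.$$
By (10) and (23), the distance to $c_m$ grows by a factor of at most $e^5$ during the remaining steps of $I_m$ and the steps of $I_{m+1}$. Together with Lemma 3.1, this gives
$$\max\{\|z_n-c_m\|,\ \|z_{n+1}-c_m\|,\ \|a_n-c_m\|\}\le KR\,L(I_m)\qquad(n\in I_{m+1}).\tag{24}$$

Put $\xi_m=\sum_{n\in I_m}\beta_n\lambda_n$ for $1\le m\le r$. For $m<r$, equation (7) gives
$$P\Lambda(\xi_{m+1})c_m=\sum_{n\in I_{m+1}}(p_n-p_{n+1})+\sum_{n\in I_{m+1}}\beta_nP\Lambda_n(c_m-a_n).$$
The first sum telescopes. By (23) and (24), both sums have norm at most $KR\,L(I_m)$. Lemma 3.3 now yields
$$|\langle\xi_{m+1},\gamma\rangle|\le KR^{2-\theta}L(I_m).$$
Also $|\langle\xi_1,\gamma\rangle|\le\frac54\|\gamma\|_1$ by (23). Summing (9) and using (22), we conclude that
$$R^2\le K+4\sum_{m=1}^r|\langle\xi_m,\gamma\rangle|\le K+KR^{2-\theta}(1+\ln R).$$
Since $\theta>0$, this forces $R\le R_*$ for some constant $R_*$.

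The bound on $\sum\beta_n|\lambda_n|^2$ follows from (21). Finally, $0\prec W(z_n)\preceq R_*^2\mathrm{Id}$ and $\det W(z_n)\ge\det W(z_0)$. So we may take $\sigma_*=R_*^{2-2N}\det W(z_0)$. ∎

The uniform lower bound on $W(z_n)$ now produces a linear rate. Write $\tau_n:=\beta_0+\dots+\beta_{n-1}$.

**Proposition 4.2.** There is $\omega>0$ such that every infinite admissible orbit with $\tau_n\to\infty$ converges to an independent point $z_\infty\in S$ and satisfies
$$\|z_n-z_\infty\|+|\lambda_n|\le Ke^{-\omega\tau_n}.$$

*Proof.* Fix $n$ and omit the index. Let $G$ be the Gram matrix of $U^Tp$, and put $Z=U^T[p]$. The matrix $Z$ is square, and $Z^TZ=[p]^T[p]\succeq W(z)\succeq\sigma_*\mathrm{Id}$. Hence $G\succeq ZZ^T\succeq\sigma_*\mathrm{Id}$.

Since $p-a=Pw-Qa$, we have $\|p-a\|=\|v\|$. By (4), $\|h(p)-\gamma\|_1\le R_*\|v\|$, so Lemma 3.2 gives $d_S(p)\le K\|v\|$. Moreover,
$$\sqrt{\sigma_*}\,\kappa|\lambda|\le\|P\Lambda p\|=\|Pw+P\Lambda(p-a)\|\le2\|v\|.$$
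It follows that $\|q\|=\|Qa+Qw\|\le\|v\|+R_*|\lambda|\le K\|v\|$.

In the other direction, $v=\Sigma w+q$, where $\|w\|=d_C(z)$ and $\|q\|=d_B(z)$. Altogether, there is a constant $K_3$ such that
$$\max\{|\lambda_n|,\ d_S(z_n)\}\le K_3\|v_n\|,\qquad\|v_n\|\le2d_S(z_n).\tag{25}$$

Put $\omega=1/(4K_3^2)$. Take the infimum over $c\in S$ in (10), and use (25) and the inequality $4|\lambda_n|\le2\omega+2|\lambda_n|^2/\omega$. This gives
$$d_S(z_{n+1})\le\exp\big(-\omega\beta_n+\beta_n|\lambda_n|^2/\omega\big)\,d_S(z_n).$$
By Proposition 4.1, $d_S(z_n)\le Ke^{-\omega\tau_n}$. By (25), the same kind of bound holds for $\|v_n\|$ and $|\lambda_n|$. Since $\beta_m\le1$,
$$\sum_{m\ge n}\|z_{m+1}-z_m\|\le K\sum_{m\ge n}\beta_me^{-\omega\tau_m}\le Ke^{\omega}\int_{\tau_n}^\infty e^{-\omega t}\,dt.$$
So $(z_n)$ converges at the stated rate. Its limit lies in the closed set $S$, and it is independent because $W(z_\infty)\succeq\sigma_*\mathrm{Id}$. ∎

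It remains to make sure that admissible steps are always available.

**Theorem 4.3 (main result).** Assume (A1)–(A3), let $\gamma\in\mathbb R^k$, and let $z_0\in B$ be independent. There are constants $\beta_*\in(0,1]$, $\omega>0$, and $K$ with the following property. Run (2) with any choice of nearest points and with either of these rules:

1. **(constant parameter)** $\beta_n=\beta$ for all $n$, where $0<\beta\le\beta_*$;
2. **(backtracking)** $\beta_n$ is the first of the numbers $1,\frac12,\frac14,\dots$ that passes the test (11).

Then the iteration is well defined. The sequences $(z_n)$ and $(a_n)$ converge in norm to the same independent point $z_\infty\in B\cap C$, and
$$\|z_n-z_\infty\|\le K\exp\big(-\omega(\beta_0+\dots+\beta_{n-1})\big).\tag{26}$$
Under the second rule, $\beta_n\ge\beta_*/2$ for all $n$, and $\beta_n=1$ for all but finitely many $n$. The convergence is therefore R-linear under both rules.

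*Proof.* Take $R_*$ and $\sigma_*$ from Proposition 4.1, and put
$$\beta_*:=\frac{\kappa^2\sigma_*^2}{40NR_*^4}\le1.$$
Suppose that $z_0,\dots,z_n$ is admissible, which is trivially true for $n=0$. By Propositions 4.1 and 3.6, every step from $z_n$ with parameter at most $\beta_*$ is admissible.

By induction, both rules generate infinite admissible orbits, and backtracking always stops at a value $\beta_n\ge\beta_*/2$. Proposition 4.2 gives (26), and Lemma 3.1 gives $\|a_n-z_\infty\|\le2\|z_n-z_\infty\|$.

Finally, $\lambda_n\to0$ by Proposition 4.2. Whenever $|\lambda_n|\le\frac25$, the value $\beta_n=1$ passes the test by Proposition 3.6. ∎

**Remark 4.4.** We add some comments on the theorem.

1. **(relationship to Elser's method)** In [12], the copies are averaged first and the bilinear projection comes second. If $(z_n)$ is an orbit of (2), then $(\Sigma z_n)$ is an orbit for the opposite order, with the same start and the same limit. So both orders are covered. The side constraints that Elser adds, such as nonnegativity, are not treated here.
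2. **(flow limit)** The constants in (26) do not depend on $\beta$. Hence every pointwise limit $z(t)$ of the paths $t\mapsto z_{\lfloor t/\beta\rfloor}$, as $\beta\to0$, satisfies $d_S(z(t))\le Ke^{-\omega t}$. For bilinear systems, this extends the local picture of [16] to every independent start.
3. **(starting points and dimension)** The independent points form an open dense subset of $B$, which has full measure when $X$ is finite-dimensional. The dimension assumption is within a factor of two of what solvability alone requires: the system $\langle x_i,y_j\rangle=\delta_{ij}$, $1\le i,j\le m$, has $N=2m$ unknowns and no solution if $\dim X<m$.
4. **(related ideas)** The ordinary Gram determinant is used to analyse a pairwise orthogonalization procedure in [9]. Gradient flows for matrix factorization are analysed through exactly conserved quantities; see, e.g., [18]. We are not aware of an earlier use of $\det W$ for the Douglas–Rachford algorithm.
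5. **(what is not claimed)** The constants depend on the system and on $z_0$, and we give no polynomial bound for them. The backtracking rule does not need their values. We do not know whether its finitely many shortened steps can be dispensed with.

We close by showing that one linear relation among the starting vectors is already too many.

**Example 4.5.** Consider four unknowns $x_1,x_2,y_1,y_2$ and the equations
$$\langle x_1,y_1\rangle=\langle x_2,y_2\rangle=-1,\qquad\langle x_1,y_2\rangle=\langle x_2,y_1\rangle=1.$$
Identify a subspace of $X$ with $\mathbb R^3$, and let $J_1=\operatorname{diag}(1,-1,1)$ and $J_2=\operatorname{diag}(1,1,-1)$. Let $\mathcal V\subseteq X^8$ be the subspace on which the private copies of the four equations, in the order above, are
$$(u,J_2u),\qquad(J_1u,J_1J_2u),\qquad(u',J_1J_2u'),\qquad(J_1u',J_2u')\qquad(u,u'\in\mathbb R^3).$$

The projection $P$ replaces $u$ and $u'$ by their mean, so it preserves $\mathcal V$. For $J\in\{J_2,J_1J_2\}$, the graph of $J$ is invariant under the swap $(x,y)\mapsto(y,x)$. It also contains eigenvectors of the swap for both eigenvalues $\pm1$. The construction in Fact 2.1 can therefore be carried out inside this graph. The second and fourth pairs are the images of the first and third under $J_1$. Hence every point of $\mathcal V$ has a projection onto $C$ that lies in $\mathcal V$.

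Start from $u=u'=(1,1,1)$. The four starting vectors span $\mathbb R^3$, which has dimension $N-1$. This span contains a solution, namely $x_1=-x_2=-y_1=y_2=(1,0,0)$. Nevertheless, for every choice of the $\beta_n$ there is an orbit that stays in $\mathcal V$. On $\mathcal V\cap B$ we have
$$\langle x_1,y_1\rangle-\langle x_1,y_2\rangle=2u_2^2\ge0,$$
whereas a solution requires the value $-2$. So this orbit does not converge to a solution.
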